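# GLOBAL CONVERGENCE OF DUAL BARRIER-PROJECTION METHODS OF QUADRATIC TYPE WITH LONG STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dual barrier-projection methods of Evtushenko and Zhadan are studied for space transformations of quadratic type. The linear program is assumed to be solvable, with a constraint matrix of full row rank and a nonzero right-hand side. Nondegeneracy, uniqueness, boundedness and existence of interior points are not required. The continuous and discrete methods converge to a strictly complementary primal-dual solution from every starting point with positive slack variables, feasible or not. The discrete steps may end arbitrarily close to the boundary. They must keep the slacks positive, satisfy a mild lower bound and, for an infeasible start, be shorter than the step that removes the infeasibility. The exact asymptotic linear rate of the dual iterates is found. For a feasible start the primal limit is a lexicographic center of the optimal face.

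## 1 INTRODUCTION

Barrier-projection methods remove the nonnegativity constraints of a problem by a change of variables and then apply gradient projection. In the original variables the velocity of each slack $v^i$ acquires a factor $\theta^i(v^i)$. The quadratic transformation gives $\theta^i(s)=s$. The exponential one gives $\theta^i(s)=s^2$ and leads to affine scaling.

Evtushenko and Zhadan [6] developed such methods for the dual linear program. Their main result, Theorem 1 of [6], concerns transformations of quadratic type, that is, those with $\dot\theta^i(0)>0$. It gives local convergence of the continuous methods, and local linear convergence of the discrete methods with a small constant step, when both optimal solutions are unique and nondegenerate. Their Theorem 3 is non-local. It treats one feasible variant with a small step, for a problem with a unique solution and a matrix whose columns sum to zero.

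The continuous methods are now better understood. The feasible trajectory of that variant is the path of entropic regularization. Cominetti and San Martín [5] proved that this path converges exponentially and that its multipliers tend to a center of the optimal face; see also [1], [8]. For the related Physarum dynamics, which requires positive costs, Straszak and Vishnoi [11] proved convergence from infeasible points.

The results known to us for explicit discrete schemes either assume nondegeneracy or restrict the step. Nondegeneracy conditions appear in [4], [12], [17]. Becker et al. [3] allow degeneracy in the Physarum scheme, with a small data-dependent step and a restricted class of starting points. Affine scaling converges on degenerate problems if each step covers at most $2/3$ of the distance to the boundary [15], and it can fail for the fraction $0.999$ [7]. The extensions to other powers $\theta^i(s)=s^q$, $q>1$, in [2], [10] also restrict this fraction in the degenerate case.

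We show that for transformations of quadratic type there is no such threshold. For a solvable problem with $\operatorname{rank}A=m$ and $b\ne0$, and for positive initial slacks, the convergence in Theorem 1 of [6] is global and needs neither uniqueness nor nondegeneracy. Every fraction below one is allowed, and the fractions may even tend to one arbitrarily fast. The precise step conditions are given in (2.7). Our rates are asymptotic, and no complexity bound is claimed.

Section 2 describes the methods and gives a priori estimates. Section 3 contains the main new tool, a convergence lemma for multiplicative iterations. In Section 4 we prove the global convergence theorem. Section 5 treats particular stepsize rules and shows that a step onto the boundary cannot be allowed.

## 2 DESCRIPTION OF THE METHODS AND BASIC ESTIMATES

We study the pair of problems

$$\text{minimize } c^\top x\ \text{ over }\ X=\{x\in\mathbb R^n: Ax=b,\ x\ge0\},\tag{2.1}$$

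$$\text{maximize } b^\top u\ \text{ over }\ U=\{u\in\mathbb R^m: c-A^\top u\ge0\}.\tag{2.2}$$

Our standing assumptions are that $\operatorname{rank}A=m$, that $b\neq0$, and that the solution sets $X_*$ and $U_*$ are nonempty. Superscripts indicate components or subvectors, and subscripts indicate iterations. We write $D(z)$ for the diagonal matrix with diagonal $z$. The letters $C$ and $\varepsilon$ denote positive constants that may change from line to line.

The space transformation enters only through $G(v)=D(\theta(v))$, where $\theta(v)=[\theta^1(v^1),\dots,\theta^n(v^n)]$. We keep the two conditions of [6]:

- $\mathbf C_1$. *Each $\theta^i$ is continuous on $[0,\infty)$, positive on $(0,\infty)$, and $\theta^i(0)=0$.*
- $\mathbf C_2$. *Each $\theta^i$ is continuously differentiable on $[0,\infty)$, and $\kappa^i=\dot\theta^i(0)>0$.*

Thus $\theta^i(s)/s\to\kappa^i$ as $s\to0$, and this ratio lies between positive constants on every interval $(0,R]$.

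Fix $\sigma\in\{0,1\}$ and $\tau>0$. For $u\in\mathbb R^m$ and $v>0$ put $y=c-A^\top u-v$, and define $p$ and $x$ by

$$Ax+\sigma p=b,\qquad A^\top p-G(v)x=\tau y.\tag{2.3}$$

Eliminating $x$ gives a system with the positive definite matrix $\sigma I+AG^{-1}(v)A^\top$, so the solution is unique. The continuous and discrete methods are

$$\dot u=p,\qquad \dot v=-G(v)x,\tag{2.4}$$

$$u_{k+1}=u_k+\alpha_kp_k,\qquad v_{k+1}=v_k-\alpha_kG(v_k)x_k.\tag{2.5}$$

For $\sigma=1$ these are the methods (2.10)–(2.13) of [6], with a misprinted sign in (2.12) corrected. For $\sigma=0$ they are the methods (3.1) and (3.5) of [6], which include (3.7) and (3.9).

If $y_0=0$, then $y$ stays zero and $\tau$ plays no role. **For such a feasible start we set $\tau=0$.** In all cases

$$y=\rho y_0,\qquad \rho(t)=e^{-\tau t},\qquad \rho_k=\prod_{l<k}(1-\alpha_l\tau).\tag{2.6}$$

Put $\xi^i=\theta^i(v^i)x^i/v^i$ and $\mu=\max\{0,\xi^1,\dots,\xi^n\}$. Then $\dot v^i=-\xi^iv^i$ and $v^i_{k+1}=v^i_k(1-\alpha_k\xi^i_k)$. We call the stepsizes *admissible* if

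$$\alpha_k\mu_k<1,\qquad \alpha_k\tau<1,\qquad \inf_k\alpha_k(1+\|x_k\|)>0.\tag{2.7}$$

The first inequality says exactly that $v_{k+1}>0$. The second is void for a feasible start.

A nonzero vector of a subspace $M$ is *elementary* if its support is minimal. Let $E(M)$ be the finite set of elementary vectors whose smallest nonzero entry in absolute value has modulus one. By a theorem of Rockafellar [9], every $z\in M$ has a *conformal decomposition*

$$z=\sum_{h\in E(M)}\nu_hh,\qquad \nu_h\ge0,$$

in which $h^iz^i>0$ whenever $\nu_h>0$ and $h^i\neq0$. In particular $\nu_h|h^i|\le|z^i|$. We say that $h$ *occurs* if $\nu_h>0$.

The next two lemmas adapt Dikin's bound for weighted projections (see [16]) and an estimate of Tseng and Luo [13].

**Lemma 1.** *Let $d>0$, $z-z'\in M$, $R\ge0$, and $|h^\top D(d)z|\le R\sum_id^i|h^i|$ for all $h\in E(M)$. Then $\|z\|\le C(\|z'\|+R)$, where $C$ depends only on $M$.*

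**Proof.** If $h$ occurs in a conformal decomposition of $z-z'$, then

$$\nu_h\sum_i d^i|h^i|\le\nu_h\sum_i d^i(h^i)^2\le h^\top D(d)(z-z')\le(R+\|z'\|)\sum_i d^i|h^i|.$$

Hence every $\nu_h$ is at most $R+\|z'\|$. $\square$

**Lemma 2.** *Let $v>0$, $Ax+\sigma p=b'$ and $A^\top p-G(v)x=y'$.*

1. *If $b'=b$, then $\|p\|\le C_1b^\top p+C_2\|y'\|$, where $C_1,C_2$ depend only on $A$ and $b$.*
2. *If $\|v\|\le R$, $R'\ge0$, and $|h^\top y'|\le R'\sum_i|h^i|v^i$ for all $h\in E(\ker A)$, then $\|x\|\le C(\|b'\|+\|y'\|+R')$, where $C$ depends only on $A$, $\theta$ and $R$.*

**Proof.** Let $\hat A=[A\mid\sigma I_m]$, let $M$ be its row space, and put $\hat D=\operatorname{diag}(G^{-1}(v),I_m)$ and $\hat y=[y',0]$. Then $p=p'+p''$, where

$$\hat A\hat D\hat A^\top p'=b',\qquad \hat A\hat D(\hat A^\top p''-\hat y)=0.$$

Lemma 1 with $z=\hat A^\top p''-\hat y$, $z'=-\hat y$ and $R=0$ gives $\|p''\|\le C\|y'\|$.

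Let $b'=b$, fix $\hat x$ with $\hat A\hat x=b$, and decompose $q=\hat A^\top p'$ conformally in $M$. Since $\hat Dq-\hat x\in M^\perp$, every occurring $h$ satisfies $h^\top\hat x=h^\top\hat Dq>0$. The set $E(M)$ is finite, so

$$b^\top p'=\hat x^\top q\ge\varepsilon\sum_h\nu_h\ge\|p'\|/C_1.$$

This proves statement 1.

For any $b'$ we have $\sigma\|p'\|\le\|b'\|$, so $\|Ax\|\le C(\|b'\|+\|y'\|)$. Also $h^\top G(v)x=-h^\top y'$ for $h\in\ker A$. Statement 2 follows from Lemma 1 for the subspace $\ker A$, with $d=\theta(v)$, $z=x$, and $z'$ the projection of $x$ onto the row space of $A$. $\square$

**Lemma 3.** *Fix $u_0$ and $v_0>0$. Consider either the solution of (2.4) on its maximal interval in the region $v>0$, or a sequence (2.5) with positive steps satisfying the first two inequalities of (2.7).*

1. *The pair $[u,v]$ is bounded and has a limit $[\bar u,\bar v]$. At every point of the trajectory,*
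$$\|u-\bar u\|\le C_1b^\top(\bar u-u)+C_2\|y\|.\tag{2.8}$$
2. *There are $\rho_*>0$ and $C$ such that $\|x\|\le C$ whenever $y_0=0$ or $\rho\le\rho_*$.*

*The number $\rho_*$ and the bounds on $u,v,x$ do not depend on the steps, and the bounds also hold for finite sequences.*

**Proof.** For a fixed $\hat x\in X$,

$$b^\top u=\hat x^\top(c-v-y)\le c^\top\hat x+\|\hat x\|\|y_0\|.$$

By Lemma 2 and (2.6),

$$\|u_{k+1}-u_k\|\le C_1b^\top(u_{k+1}-u_k)+C_2(\|y_k\|-\|y_{k+1}\|).$$

Summation bounds the length of the path of $u$ and gives (2.8). In continuous time we integrate instead. Since $v=c-A^\top u-\rho y_0$, statement 1 follows.

For $h\in E(\ker A)$ we have $h^\top v=h^\top c-\rho h^\top y_0$. Considering the cases $h^\top c=0$ and $h^\top c\ne0$ separately, we obtain

$$|h^\top y|\le|h^\top v|\le\sum_i|h^i|v^i\tag{2.9}$$

if $y_0=0$ or $\rho$ is small enough. Statement 2 now follows from Lemma 2. $\square$

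## 3 CONVERGENCE OF MULTIPLICATIVE ITERATIONS

Lemma 3 does not show that the limit is optimal. The logarithmic Lyapunov function of [6] is not suitable for this purpose, since a step close to the boundary can increase it without bound. We shall instead prove that the relative velocities $\xi_k^i$ converge, taking the components in decreasing order of the slacks.

**Lemma 4.** *Let $J$ be a finite nonempty set, $L$ a subspace of $\mathbb R^J$, $r\in\mathbb R^J$ and $\tau\in\mathbb R$. Let the numbers $\alpha_k$ lie in a compact subset of $(0,\infty)$. Let either $f_k(s)=1-\alpha_ks$ for all $k$, or $f_k(s)=e^{-\alpha_ks}$ for all $k$. Suppose that vectors $w_k>0$, numbers $\rho_k>0$ and a bounded sequence $z_k\in\mathbb R^J$ satisfy*

$$w_k\in L+\rho_kr,\qquad w^i_{k+1}=w_k^if_k(z_k^i),\qquad\rho_{k+1}=\rho_kf_k(\tau).\tag{3.1}$$

*If any two cluster points of $\{z_k\}$ differ by a vector of $L^\perp$, then $z_k$ converges.*

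Note that the factors $f_k(z_k^i)$ and $f_k(\tau)$ need not be bounded away from zero.

**Proof.** *Step 1. Preliminaries.* On a compact interval containing $\tau$ and all $z_k^i$ we have, for some $C_0$,

$$f_k\le C_0,\qquad \dot f_k\le-1/C_0.\tag{3.2}$$

For $Q\subset J$ let $L_Q=\{w^Q:w\in L\}$. If two cluster points $\zeta,\tilde\zeta$ of $\{z_k\}$ agree outside $Q$, then

$$\sum_{i\in Q}h^i(\zeta^i-\tilde\zeta^i)=0\quad\text{for all }h\in L_Q.\tag{3.3}$$

Therefore, if one component of $z_k$ converges, the remaining components satisfy the hypotheses with the projected subspace. By induction on $|J|$, it suffices to find one convergent component.

Call a subsequence of indices $k$ *regular* if along it

- $\alpha_k$, $z_k$ and $z_{k+1}$ converge;
- the orderings of the components of $w_k$ and of $w_{k+1}$ are constant, ties being broken by a fixed order on $J$;
- the ratio of any two of the numbers $w_k^i,w_{k+1}^i$ $(i\in J)$, $\rho_k,\rho_{k+1}$ has a limit in $[0,\infty]$.

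Every subsequence contains a regular one. Along a regular subsequence we write $f=\lim f_k$, $\zeta=\lim z_k$ and $\zeta_+=\lim z_{k+1}$. The notation $a_k\succeq a_k'$ means $\liminf a_k/a'_k>0$. The function $f$ is strictly decreasing, and $f(\zeta^i)\ge0$. We always have $w_k^i\succeq w_{k+1}^i$, and the reverse relation holds if $f(\zeta^i)>0$. A statement proved for all regular subsequences can also be applied to the shifted indices $k+1$, after passing to a further subsequence.

*Step 2. Monotone linear functions.* Let $\emptyset\ne Q\subset J$. Let $K$ be an infinite set of indices along which $z_k^i$ converges for every $i\notin Q$, and let $\tilde\zeta$ be a cluster point along $K$. Put

$$\psi_k=\psi_k(Q,\tilde\zeta)=\rho_k^{-1}\sum_{i\in Q}(\tilde\zeta^i-\tau)w_k^i.$$

The vector $q_k=w_k^Q/\rho_k-w_{k+1}^Q/\rho_{k+1}$ belongs to $L_Q$, and

$$q_k^i=\frac{w_k^i}{\rho_k}\,\frac{f_k(\tau)-f_k(z_k^i)}{f_k(\tau)}=\frac{w_{k+1}^i}{\rho_{k+1}}\,\frac{f_k(\tau)-f_k(z_k^i)}{f_k(z_k^i)}.\tag{3.4}$$

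Thus $q_k^i$ has the sign of $z_k^i-\tau$. Decompose $q_k$ conformally in $L_Q$. Every occurring $h$ satisfies

$$\ell_k(h):=\sum_{i\in Q}h^i(z_k^i-\tau)=\sum_{i\in Q}|h^i|\,|z_k^i-\tau|>0.$$

By (3.3), for each $h\in E(L_Q)$ the numbers $\ell_k(h)$ tend along $K$ to $\ell(h)=\sum_{i\in Q}h^i(\tilde\zeta^i-\tau)$. Hence for large $k\in K$ only vectors with $\ell(h)\ge0$ occur, and

$$\psi_k-\psi_{k+1}=\sum_h\nu_h\ell(h)\ge0.\tag{3.5}$$

In particular, take $Q=J$, let $K$ consist of all indices, fix one cluster point, and denote the resulting sequence by $\phi_k$. It is eventually nonincreasing, so there are two cases:

$$\text{(A) } \phi_k\text{ has a finite limit};\qquad\text{(B) }\phi_k\to-\infty.$$

In case (A), along every regular subsequence,

$$\zeta^i=\tau\quad\text{if }\ w_k^i\succeq\rho_k\ \text{ or }\ w_{k+1}^i\succeq\rho_{k+1}.\tag{3.6}$$

Indeed, let $\zeta^i\ne\tau$. An occurring $h$ with $h^i\neq0$ has $\ell_k(h)\ge|z_k^i-\tau|$, so $\ell(h)>0$ if $k$ is large. Then (3.5) gives $|q_k^i|\le C(\phi_k-\phi_{k+1})\to0$. By (3.2) and (3.4), both $w_k^i/\rho_k$ and $w^i_{k+1}/\rho_{k+1}$ tend to zero.

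*Step 3. The induction on the order of the components.* Let $w_k^{(j)}$ be the $j$th largest component of $w_k$. For a number $\lambda$ consider the following property.

$\mathbf P_j$. *Along every regular subsequence, $\zeta^i=\lambda$ whenever $w_k^i\succeq w_k^{(j)}$ or $w_{k+1}^i\succeq w_{k+1}^{(j)}$.*

For a given $j$, $0\le j<|J|$, let $Q_k$ be $J$ without the indices of the $j$ largest components of $w_k$. We shall prove:

(i) $\mathbf P_1$ holds for some $\lambda$.

(ii) If $1\le j<|J|$, $\mathbf P_j$ holds, and $Q_{k+1}\neq Q_k$ infinitely often, then $\mathbf P_{j+1}$ holds with the same $\lambda$.

These assertions imply the lemma. For the largest $j$ satisfying $\mathbf P_j$, the set of indices of the $j$ largest components is eventually constant, and the corresponding components of $z_k$ converge to $\lambda$.

We prove (i) and (ii) together, taking $j=0$ and $Q_k=J$ for (i). Put

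$$S_k=\sum_{i\in Q_k}w_k^i,\qquad\pi_k=w_k^{Q_k}/S_k,\qquad g_k=\sum_{i\in Q_k}\pi_k^iz_k^i.$$

Along a regular subsequence let $Q,\pi,g$ be the limits of $Q_k,\pi_k,g_k$. Let $Q_+,\pi_+,g_+$ be the corresponding limits at $k+1$, and put

$$V=\sum_{i\in Q}\pi^i(\zeta^i-g)^2.$$

The support of $\pi$ consists of those $i\in Q$ for which $w_k^i\succeq w_k^{(j+1)}$, and similarly for $\pi_+$. If $j\geq1$, property $\mathbf P_j$ shows that $\zeta^i=\lambda$ outside $Q$, and that $\zeta^i=\zeta_+^i=\lambda$ outside $Q_+$.

*Step 4. Changing the weights does not increase the mean.* Along every regular subsequence,

$$\sum_{i\in Q_+}\pi_+^i\zeta^i\le g-V/C_0^2.\tag{3.7}$$

If $Q_+=Q$, this follows from (3.2) and the identity

$$\sum_{i\in Q}(\pi_k^i-\pi_{k+1}^i)z_k^i=\frac{S_k}{2S_{k+1}}\sum_{i,l\in Q}\pi_k^i\pi_k^l(z_k^i-z_k^l)\bigl(f_k(z_k^l)-f_k(z_k^i)\bigr).$$

Let $Q_+\neq Q$, so that $j\ge1$. Choose $i_1\in Q_+\setminus Q$ and $i_2\in Q\setminus Q_+$. Then $\zeta^{i_1}=\zeta^{i_2}=\lambda$.

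If $f(\lambda)>0$, we have the closed chain

$$w_k^{i_1}\ge w_k^{(j)}\ge w_k^{(j+1)}\ge w_k^{i_2}\succeq w_{k+1}^{i_2}\ge w_{k+1}^{(j)}\ge w_{k+1}^{(j+1)}\ge w_{k+1}^{i_1}\succeq w_k^{i_1}.$$

All its members are therefore comparable. By $\mathbf P_j$, we have $\zeta^i=\lambda$ on the supports of $\pi$ and $\pi_+$. Applying $\mathbf P_j$ also at $k+1$, we obtain

$$S_{k+1}\succeq w_{k+1}^{(j)},\qquad g_+=\lambda.\tag{3.8}$$

If $f(\lambda)=0$, then $\zeta^i\le\lambda$ for all $i\in J$. An index $i$ in the support of $\pi$ with $\zeta^i<\lambda$ would satisfy

$$w_{k+1}^i\succeq w_k^i\succeq w_k^{i_2}\succeq w_{k+1}^{i_2}\ge w_{k+1}^{(j)},$$

which contradicts $\mathbf P_j$.

Thus $Q_+\ne Q$ always implies $g=\lambda$, $V=0$ and (3.7).

*Step 5. The effect of $r$.* Along every regular subsequence,

$$\pi\in L_Q,\quad\text{or else case (A) holds and }S_k\succeq\rho_k.\tag{3.9}$$

We have $w_k^Q\in L_Q+\rho_kr^Q$. If $S_k/\rho_k\to0$, then $r^Q\in L_Q$ and hence $\pi\in L_Q$. This settles case (A). If $S_k/\rho_k\to\infty$, then again $\pi\in L_Q$. So it suffices to prove that $S_k/\rho_k\to\infty$ in case (B).

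For $j=0$ this follows from $|\phi_k|\le C\sum_{i\in J}w_k^i/\rho_k$. Let $j\ge1$. Property $\mathbf P_j$ gives

$$\sum_{i\in J}w_{k+1}^i\Big/\sum_{i\in J}w_k^i=f_k(\lambda)+o(1).$$

If $\lambda>\tau$, the sequence $\sum_{i\in J}w_k^i/\rho_k$ would eventually decrease, which is impossible in case (B).

If $\lambda=\tau$, then along a regular subsequence $\psi_k(Q,\zeta)=\psi_k(J,\zeta)$. The latter differs from $\phi_k$ by a constant, because $w_k/\rho_k\in L+r$. Hence $S_k/\rho_k\ge|\psi_k(Q,\zeta)|/C\to\infty$.

Finally, let $\lambda<\tau$. Then $f(\lambda)>f(\tau)\ge0$ along every regular subsequence. For large $k$, each of the $j$ largest components of $w_k/\rho_k$ is multiplied at step $k$ by at least $1+(\tau-\lambda)/(2C_0^2)$. Consequently $w_k^{(j)}/\rho_k\to\infty$.

Fix $Q$ such that $K=\{k:Q_k=Q\}$ is infinite, and take a cluster point $\tilde\zeta$ along $K$. By the hypothesis of (ii), $K$ is a union of maximal finite runs of consecutive integers. Let $l$ range over the first indices of these runs. By (3.8), $S_l/\rho_l\to\infty$ and $g_l\to\lambda$. The cluster points of $\pi_l$ therefore lie in $L_Q$, and (3.3) gives $\sum_{i\in Q}\pi_l^i\tilde\zeta^i\to\lambda$. Thus

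$$\psi_l(Q,\tilde\zeta)=(\lambda-\tau+o(1))\,S_l/\rho_l\to-\infty.$$

By (3.5), $\psi_k$ does not increase within sufficiently late runs. Hence $\psi_k\to-\infty$ and $S_k/\rho_k\to\infty$ along all of $K$. This proves (3.9).

*Step 6. The means converge.* Apply (3.9) at $k+1$. If $\pi_+\in L_{Q_+}$, use (3.3) for $\zeta$ and $\zeta_+$. Otherwise (3.6) gives $\zeta^i=\zeta_+^i=\tau$ on the support of $\pi_+$. In either case, by (3.7),

$$g_+=\sum_{i\in Q_+}\pi_+^i\zeta^i\le g-V/C_0^2.\tag{3.10}$$

Let $\Lambda$ be the set of values $g$ arising from regular subsequences with $V=0$. For such a subsequence, $\zeta^i=g$ on the support of $\pi$. In the second alternative of (3.9) we have $g=\tau$ by (3.6). In the first, (3.3) with $h=\pi$ shows that $g$ is determined by $Q$ and the support of $\pi$. Hence $\Lambda$ is finite.

If the bounded sequence $g_k$ did not converge, there would be a number $a\notin\Lambda$ with $g_k\le a<g_{k+1}$ infinitely often. Along a regular subsequence of these indices, (3.10) gives $V=0$ and $g=a$, a contradiction. So $g_k$ converges. For $j=0$ we define $\lambda$ to be its limit. For $j\ge1$ the limit equals $\lambda$ by Step 4. Now (3.10) yields $V=0$ along every regular subsequence. Together with $\mathbf P_j$ for the indices outside $Q$, this gives

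$$\zeta^i=\lambda\quad\text{whenever }w_k^i\succeq w_k^{(j+1)}.\tag{3.11}$$

It remains to consider an index with $w_{k+1}^i\succeq w_{k+1}^{(j+1)}$. If $f(\lambda)>0$, then (3.11) implies $w_{k+1}^{(j+1)}\succeq w_k^{(j+1)}$. Hence $w_k^i\succeq w_{k+1}^i\succeq w_k^{(j+1)}$, and $\zeta^i=\lambda$.

If $f(\lambda)=0$, all components of $\zeta$ are at most $\lambda$. The equality in (3.10) then forces them to equal $\lambda$ on the support of $\pi_+$. The indices outside $Q_+$ are covered by $\mathbf P_j$. This proves $\mathbf P_{j+1}$. $\square$

The identity in Step 4 is the mean-variance identity of replicator dynamics, a form of Fisher's theorem on natural selection. The idea of isolating the vanishing slacks and normalizing them comes from Tsuchiya's analysis of affine scaling [14], [15].

## 4 GLOBAL CONVERGENCE ANALYSIS

We first restate Lemma 4 in the variables of the linear program.

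**Lemma 5.** *Let $f_k$ be as in Lemma 4. Let $0<v_k\to\bar v$, $\rho_k>0$, $B=\{i:\bar v^i=0\}$, and*

$$v_k-\bar v+\rho_ky_0\in\operatorname{im}A^\top,\qquad v^i_{k+1}=v_k^if_k(\xi_k^i),\qquad\rho_{k+1}=\rho_kf_k(\tau).$$

*Suppose that $x_k$ is bounded, $Ax_k$ converges, $x_k^i\to0$ for $i\notin B$, and $\xi_k^i-\kappa^ix_k^i\to0$ for $i\in B$. Then $x_k$ converges to a vector $\bar x\ge0$ with $\bar x^\top\bar v=0$.*

**Proof.** We may assume $B\ne\emptyset$. Let $H$ be the matrix with columns $a_i/\kappa^i$, $i\in B$, where $a_i$ are the columns of $A$. Apply Lemma 4 with

$$J=B,\quad L=\operatorname{im}H^\top,\quad w_k^i=v_k^i/\kappa^i,\quad r^i=-y_0^i/\kappa^i,\quad z_k=\xi_k^B.$$

The condition on cluster points holds because $Hz_k=Ax_k+o(1)$. So $x_k$ converges. If $\bar x^i<0$ for some $i\in B$, then $v_k^i$ eventually increases and cannot tend to zero. $\square$

Let $B_*$ be the set of indices $i$ such that $x^i>0$ for some $x\in X_*$. It is nonempty since $b\neq0$. Define

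$$\omega=\sup_{x\in X_*}\min_{i\in B_*}\kappa^ix^i\in(0,\infty],\qquad\lambda_*=\begin{cases}\omega,&y_0=0,\\ \min\{\tau,\omega\},&y_0\ne0.\end{cases}$$

The proof below shows that $\lambda_*$ is finite.

**Theorem 1.** *Let problems (2.1) and (2.2) be solvable, let $\operatorname{rank}A=m$ and $b\neq0$, and let conditions $\mathbf C_1$, $\mathbf C_2$ hold. Take $\sigma\in\{0,1\}$, any $u_0\in\mathbb R^m$ and any $v_0>0$, with $\tau>0$ if $y_0\ne0$. Then:*

1. *The solution of (2.4) exists for all $t\ge0$, has $v(t)>0$, and $[u(t),v(t),x(t)]$ converges.*
2. *For any stepsizes satisfying (2.7), the sequence $[u_k,v_k,x_k]$ generated by (2.5) converges, and the $\alpha_k$ lie in a compact subset of $(0,\infty)$.*
3. *In both cases the limit $[\bar u,\bar v,\bar x]$ is a strictly complementary solution:*
$$\bar u\in U_*,\qquad\bar v=c-A^\top\bar u,\qquad\bar x\in X_*,\qquad\bar x+\bar v>0.$$
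4. *The quantity $\Delta=\bar x^\top v+\|y\|$ lies between two positive constant multiples of $\|u-\bar u\|+\|v-\bar v\|$, and*
$$\dot\Delta(t)/\Delta(t)\to-\lambda_*,\qquad\Delta_{k+1}/\Delta_k=1-\alpha_k\lambda_*+o(1).$$
5. *If $y_0=0$, then $\bar x$ is the unique point of $X_*$ at which the numbers $\kappa^ix^i$, $i\in B_*$, arranged in nondecreasing order, form the lexicographically largest vector. Thus $\bar x$ is the same for all feasible starts, both values of $\sigma$ and all admissible stepsizes.*

**Proof.** Let $[\bar u,\bar v]$ be the limit given by Lemma 3, let $\bar\rho$ be the limit of $\rho$, and put $B=\{i:\bar v^i=0\}$. Fix $\hat u\in U$. If $\bar\rho>0$, the vector $\hat v=\bar\rho v_0+(1-\bar\rho)(c-A^\top\hat u)$ satisfies

$$\hat v>0,\qquad\hat v-\bar v=A^\top q\quad\text{for some }q\in\mathbb R^m.\tag{4.1}$$

*The discrete method attains feasibility in the limit.* Suppose that $y_0\neq0$ and $\bar\rho>0$. Then $\alpha_k\to0$ by (2.6). Put $\delta_k=\rho_k-\bar\rho>0$ and $s_k=\delta_k/\rho_k\to0$, and rescale:

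$$\tilde\alpha_k=\alpha_k/s_k,\qquad[\tilde p_k,\tilde x_k,\tilde\xi_k]=s_k[p_k,x_k,\xi_k].$$

The iteration (2.5) is unchanged, and $\delta_{k+1}=\delta_k(1-\tilde\alpha_k\tau)$. In particular $\tilde\alpha_k<1/\tau$.

The pair $[\tilde p_k,\tilde x_k]$ solves the system of Lemma 2 with $b'=s_kb$ and $y'=\tau\delta_ky_0$. For $h\in\ker A$ we have $h^\top v_k=h^\top\bar v-\delta_kh^\top y_0$. The argument for (2.9) therefore applies to $\delta_ky_0$ for large $k$, and $\tilde x_k$ is bounded.

By (2.7), $\tilde\alpha_k\|\tilde x_k\|=\alpha_k\|x_k\|\ge\varepsilon$ for large $k$. Hence both $\tilde\alpha_k$ and $\|\tilde x_k\|$ are eventually bounded away from zero. Since $[u_k,v_k]$ converges, we get $\tilde p_k\to0$ and $G(v_k)\tilde x_k\to0$. Thus $A\tilde x_k\to0$, and $\tilde x_k^i\to0$ for $i\notin B$.

Apply Lemma 5 to the rescaled sequences, with $\delta_k$ in place of $\rho_k$. It gives a limit $\tilde x\ge0$, $\tilde x\neq0$, with $A\tilde x=0$ and $\tilde x^\top\bar v=0$. By (4.1) we then have $\tilde x^\top\hat v=0$, which is impossible. Therefore $y_k\to0$.

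*Convergence of the discrete method.* By Lemma 3 the sequence $x_k$ is bounded, so (2.7) gives $\inf\alpha_k>0$. As above, $p_k\to0$, $Ax_k\to b$, and $x_k^i\to0$ for $i\notin B$. Since $b\neq0$, the set $B$ is nonempty and $v_k\ne\bar v$.

The steps are also bounded above. For $y_0\neq0$ this is part of (2.7). For $y_0=0$, inequality (2.8) gives, for large $k$,

$$x_k^\top(v_k-\bar v)=(b-\sigma p_k)^\top(\bar u-u_k)\ge(C_1^{-1}-\|p_k\|)\|\bar u-u_k\|\ge\varepsilon\|v_k-\bar v\|_1.$$

Here $v_k^i-\bar v^i>0$ for $i\in B$, while $x_k^i\to0$ for $i\notin B$. It follows that $\max_{i\in B}x_k^i\ge\varepsilon$ for large $k$. Hence $\liminf\mu_k>0$, and the steps $\alpha_k<1/\mu_k$ are bounded.

Lemma 5 now shows that $x_k\to\bar x\ge0$, with $A\bar x=b$ and $\bar x^\top\bar v=0$. Since $\bar v=c-A^\top\bar u\ge0$, both $\bar x$ and $\bar u$ are optimal. This proves statement 2.

*Convergence of the continuous method.* By (2.4),

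$$\int_0^tx^i(t')\,dt'=\int_{v^i(t)}^{v_0^i}\frac{ds}{\theta^i(s)}.\tag{4.2}$$

Suppose that the maximal interval is finite. Then $\bar\rho>0$ and $B\neq\emptyset$. At the end of the interval the integral (4.2) tends to $+\infty$ for $i\in B$ and stays bounded for $i\notin B$. This contradicts (4.1), because

$$(\hat v-\bar v)^\top\int_0^tx(t')\,dt'=q^\top\bigl(tb-\sigma(u(t)-u_0)\bigr)$$

is bounded. So the solution exists for all $t\ge0$, $y(t)\to0$, and $x(t)$ is bounded by Lemma 3.

Differentiating (2.3), we see that $[\dot p,\dot x]$ solves the system of Lemma 2 with $b'=0$ and

$$(y')^i=-\dot\theta^i(v^i)\theta^i(v^i)(x^i)^2-\tau^2y^i.$$

The first term is $O(v^i)$, and the second is controlled by (2.9) for large $t$. Hence $\dot x$ is bounded.

Fix $\eta>0$. Put $v_k=v(k\eta)$, $\rho_k=\rho(k\eta)$ and $f_k(s)=e^{-\eta s}$. Let $x_k$ and $\xi_k$ be the averages of $x(t)$ and $\xi(t)$ over $[k\eta,(k+1)\eta]$. Then $Ax_k\to b$ because $u(t)$ converges, and $x_k^i\to0$ for $i\notin B$ by (4.2). The other hypotheses of Lemma 5 are immediate, so these averages converge to a nonnegative vector orthogonal to $\bar v$.

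On each interval, $x(t)$ differs from its average by at most $C\eta$, with $C$ independent of $\eta$. As $\eta$ is arbitrary, $x(t)$ converges, and the limits are again optimal. This proves statement 1.

*Strict complementarity and the rate.* From now on the two methods are treated together. We have

$$v-\bar v=A^\top(\bar u-u)-y,\qquad b^\top(\bar u-u)=\bar x^\top(v+y),\qquad \bar x^\top v=\bar x^\top(v-\bar v).$$

These relations and (2.8) show that $\Delta$ is comparable with $\|u-\bar u\|+\|v-\bar v\|$.

Say that a positive quantity *has rate $a$* if its logarithmic derivative tends to $-a$ or, in the discrete case, if it is multiplied at step $k$ by $1-\alpha_ka+o(1)$. If $a<a'$, a quantity of rate $a'$ is negligible compared with one of rate $a$. In the discrete case this uses the bounds on $\alpha_k$ in statement 2. Consequently a finite sum has the least of the rates of its terms.

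The slack $v^i$ has rate $\kappa^i\bar x^i$, and $\|y\|$ has rate $\tau$ if $y_0\neq0$. Thus every nonzero term of $\Delta$ has a positive rate, and $\Delta$ has a rate $\bar\lambda>0$. For $i\in B$ the inequality $v^i\le C\Delta$ forces $\kappa^i\bar x^i\ge\bar\lambda$. This proves statement 3, and complementary slackness gives $B=B_*$.

Put $a_0=\min_{i\in B}\kappa^i\bar x^i$. Then $\bar\lambda=a_0$ if $y_0=0$, and $\bar\lambda=\min\{\tau,a_0\}$ otherwise.

*Identification of the limit.* Let $x'\in X_*$, $h=x'-\bar x\neq0$, and $a=\min\{\kappa^i\bar x^i:h^i\neq0\}$. We claim that

$$\text{if }y_0=0\text{ or }a<\tau,\ \text{ then }h^i<0\text{ for some }i\text{ with }\kappa^i\bar x^i=a.\tag{4.3}$$

Since $Ah=0$ and $h$ is supported in $B$, we have $h^\top v+h^\top y=h^\top\bar v=0$ along the trajectory. If (4.3) failed, the nonzero terms $h^iv^i$ with $\kappa^i\bar x^i=a$ would all be positive, and every other term would be negligible compared with them. This is a contradiction.

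Clearly $a_0\le\omega$. If $a_0<\omega$, choose $x'\in X_*$ with $\min_{i\in B}\kappa^i(x')^i>a_0$. Then $a=a_0$, and (4.3) shows that $y_0\ne0$ and $a_0\ge\tau$. In all cases $\bar\lambda=\lambda_*$, which proves statement 4.

Finally, let $y_0=0$, and let $x'\neq\bar x$ be any point of $X_*$. All entries $\kappa^i\bar x^i$, $i\in B$, that are smaller than $a$ are shared by $x'$. By (4.3), $x'$ has at least one further entry smaller than $a$. Its ordered vector is therefore lexicographically smaller. This proves statement 5. $\square$

For unique nondegenerate solutions and $y_0\ne0$, the number $\lambda_*$ is the smallest characteristic root found in the local analysis of [6]. That analysis also admits nearby points with nonpositive slacks, which are not considered here.

For the continuous method with $\sigma=0$, $\theta(v)=v$ and $y_0=0$, exponential convergence and the limiting center are essentially known from [5]; see also [1], [8]. Statement 5 shows that arbitrary admissible Euler steps select the same center.

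## 5 PARTICULAR STEPSIZE RULES

The assumptions of Theorem 1 are in force in both corollaries.

**Corollary 1.** *Let $\gamma_k<1$, $\inf_k\gamma_k>0$, $\bar\alpha>0$ and $\bar\alpha\tau<1$. Then the stepsizes*

$$\alpha_k=\min\{\bar\alpha,\gamma_k/\mu_k\},$$

*where $\gamma_k/0=\infty$, are admissible. If $y_0=0$, the stepsizes $\alpha_k=\gamma_k/\mu_k$ are also well defined and admissible. For the latter rule, $\gamma_k\to\gamma$ implies*

$$\lim_{k\to\infty}\frac{b^\top(\bar u-u_{k+1})}{b^\top(\bar u-u_k)}=1-\gamma\,\frac{\min_{i\in B_*}\kappa^i\bar x^i}{\max_{i\in B_*}\kappa^i\bar x^i}.$$

**Proof.** The first two inequalities of (2.7) hold by construction. By Lemma 3 the sequence $v_k$ is bounded, so $\mu_k\le C\|x_k\|$, and the third inequality follows.

If $y_0=0$ and $\hat x\in X$, then

$$\hat x^\top G(v_k)x_k=b^\top p_k=b^\top\bigl(\sigma I+AG^{-1}(v_k)A^\top\bigr)^{-1}b>0.$$

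Hence $\mu_k>0$. Moreover, $\Delta_k=b^\top(\bar u-u_k)$ and $\mu_k\to\max_i\kappa^i\bar x^i$. Statement 4 of Theorem 1 gives the limit. $\square$

In particular, the method (3.9), (4.11) of [6] converges linearly for every $\gamma\in(0,1)$. The additional assumptions made in Section 4 of that paper are not needed for this conclusion.

**Corollary 2.** *For each $u_0$ and $v_0>0$ there is $\alpha_*>0$ such that every constant stepsize $\alpha\in(0,\alpha_*)$ is admissible. For such a stepsize, $\Delta_{k+1}/\Delta_k\to1-\alpha\lambda_*$.*

**Proof.** Let $\alpha\tau<1$. As long as the slacks remain positive, Lemma 3 gives $\mu_k\le C$ whenever $y_0=0$ or $\rho_k\le\rho_*$, with $C$ independent of $\alpha$. This settles the case $y_0=0$.

Otherwise choose $T>0$ with $e^{-\tau T}\le\rho_*$. On $[0,T+1]$ the continuous trajectory stays in a compact subset of the region $v>0$, where the vector field is continuously differentiable. The Euler polygons converge to it uniformly as $\alpha\to0$. So for small $\alpha$ the slacks are positive up to and including the first index with $k\alpha\ge T$. From that index on, $\rho_k\le\rho_*$, and positivity is preserved if $\alpha C<1$. $\square$

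The strict inequality $\alpha_k\mu_k<1$ cannot be replaced by a weak one. Take $\sigma=0$, $\theta(v)=v$ and

$$A=\begin{bmatrix}1&0&4\\0&1&1\end{bmatrix},\qquad b=[11,3],\qquad c=[0,0,-1].$$

The unique solutions are $x_*=[0,1/4,11/4]$ and $u_*=[-1/4,0]$, with $v_*=[1/4,0,0]$. At the feasible start $u_0=[-1,-6]$, $v_0=[1,6,9]$ we have $p_0=[3,6]$ and $x_0=[3,1,2]$. The step $\alpha_0=1/\mu_0=1/3$ gives $v_1=[0,4,3]$. The first slack then remains zero, so the iterates cannot converge to the solution.

Nor can the requirement $\dot\theta^i(0)>0$ be dropped. For $\theta^i(s)=s^2$, the example of Mascarenhas [7] shows that a fixed fraction below one can lead to a nonoptimal limit.
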